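# A SHORT PROOF OF THE CONVERGENCE RATES FOR BIVARIATE PENALIZED SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the convergence theorem of Lai and Wang (2013) for penalized splines over triangulations. The setting is that of $C^r$ splines of degree $d\ge 3r+2$ on quasi-uniform triangulations with order $n^\gamma$ triangles, $\gamma<1$, a design density bounded above and below, and a mean function with between $2$ and $d+1$ bounded derivatives. The proof counts observations in small triangles and sums one Neumann series, and it treats all values of the penalty at once. The $L^2$ rate requires only a finite noise variance. The supremum norm rate, as originally stated, can fail under that assumption. We prove it under a tail condition that is necessary if the rate is to hold for all penalties. The variance bounds and, with undersmoothing, uniform asymptotic normality follow from the same estimates.

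**Key words and phrases:** Convergence rate, Neumann series, penalized least squares, supremum norm, triangulation.

## 1. Introduction

Splines over triangulations are well suited to regression on planar regions with holes or irregular boundaries, and an energy penalty stabilizes the fit where data are scarce. The basic statistical result for this method is Theorem 1 of Lai and Wang (2013). It bounds the error in the $L^2$ and supremum norms and leads to the optimal rates of Stone (1982).

Their approach is outlined in Sections 2.2 and 3.1 of that paper, and again in Section 4.1 of the trivariate sequel by Li et al. (2021); our comparison is based on these two accounts. It uses a uniform comparison of the empirical and theoretical inner products on the spline space. It imports the theorem of von Golitschek and Schumaker (2002) and Huang (2003) that the unpenalized least squares projection is bounded in the supremum norm. Further estimates then account for the penalty.

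Later work has gone in other directions. Huang and Su (2021) obtained $L^2$ rates for penalized splines, including splines on triangulations, from an eigenanalysis of the penalty. Belloni et al. (2015), Chen and Christensen (2015), and Cattaneo, Farrell, and Feng (2020) obtained uniform rates for unpenalized series estimators. Peng (2026) studied uniform rates for other regularized estimators by local perturbations. We know of no other proof of the supremum norm bound of Lai and Wang.

Here we work directly with the penalized normal equations, which gives three simplifications. First, a binomial count replaces the comparison of inner products. Second, one Neumann series bounds the inverse of the penalized matrix for every penalty, so neither the unpenalized estimator nor the projection theorem is needed. Third, the noise is bounded coefficient by coefficient, using only the smallest eigenvalue of that matrix. From spline theory we take only the existence of a stable local basis and the approximation order of the space. Neither fact involves data, least squares, or the penalty.

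The individual devices are classical. Bounding the inverse of a sparse matrix through its powers belongs to the work of Descloux (1972), Demko (1977), and Demko, Moss, and Smith (1984). Band-matrix bounds were applied to univariate penalized splines by Claeskens, Krivobokova, and Opsomer (2009) and Xiao (2019), which are closest in method to this paper. The counting step is a norming-set argument in the manner of Jetter, Stöckler, and Ward (1999). The truncated exponential moment follows Fuk and Nagaev (1971).

Section 2 defines the estimator and states the spline facts. Section 3 gives the results and relates our conditions to the original ones, and Section 4 contains brief comments. The proofs are in the Supplement that follows, where Sections S1 and S2 contain the whole proof of the convergence theorem.

## 2. Triangulations and the Penalized Spline Estimator

Let $\Omega\subset\mathbb R^2$ be a fixed compact polygonal domain with Lipschitz boundary, possibly with holes. We observe i.i.d. pairs $(\mathbf X_i,Y_i)$ with
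$$Y_i=m(\mathbf X_i)+\sigma(\mathbf X_i)\epsilon_i,\qquad i=1,\dots,n.$$
The $\epsilon_i$ are copies of a variable $\epsilon$ and are independent of the design $\mathbb X=(\mathbf X_1,\dots,\mathbf X_n)$. We write $\|g\|_{L^2(\Omega)}^2=\int g^2\,dP_{\mathbf X}$. The supremum norm on a set $U$ is $\|g\|_{\infty,U}$, and $|g|_{k,\infty,U}$ is the largest supremum norm of a partial derivative of order $k$.

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ denote inequalities up to constants. Unless stated otherwise, constants depend only on $\Omega$, on the numbers $d,r,\beta$ below, and on the constants in (C2)–(C4). They never depend on $n$ or on the penalty.

### 2.1. Triangulations and spline spaces

Let $\triangle$ be a nonrandom triangulation of $\Omega$ with $N$ triangles and longest edge $h=|\triangle|$. Throughout, $\triangle$ is $\beta$-quasi-uniform, meaning that every triangle has inradius at least $h/\beta$. Each triangle then has area of order $h^2$, and $N\asymp h^{-2}$.

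Let $\mathbf P_d$ be the polynomials of degree at most $d$. Throughout, $r\ge1$, $d\ge 3r+2$, and
$$\mathcal S=\{s\in C^r(\Omega): s|_\tau\in\mathbf P_d\text{ for all }\tau\in\triangle\}.$$
We use Markov's inequality for polynomials,
$$|p|_{k,\infty,\tau}\lesssim h^{-k}\|p\|_{\infty,\tau},\qquad p\in\mathbf P_d,\quad\tau\in\triangle,\quad k=1,2,\tag{2.1}$$
and two standard facts.

**Stable local basis** (Davydov and Schumaker (2002); Lai and Schumaker (2007, Chapters 5 and 11)). There are a basis $B_1,\dots,B_J$ of $\mathcal S$ and triangles $\tau_1,\dots,\tau_J$, with no triangle listed more than $\dim\mathbf P_d$ times, such that $B_j$ is supported within distance $Ch$ of $\tau_j$ and
$$\|B_j\|_{\infty,\Omega}\lesssim1,\qquad |c_j|\lesssim\Big\|\sum_kc_kB_k\Big\|_{\infty,\tau_j}\quad\text{for all }\mathbf c\in\mathbb R^J.\tag{2.2}$$

**Approximation order** (Lai and Schumaker (1998)). If $m\in W^{\ell+1,\infty}(\Omega)$ and $0\le\ell\le d$, there is an $s\in\mathcal S$ with
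$$\|m-s\|_{\infty,\Omega}\lesssim h^{\ell+1}|m|_{\ell+1,\infty,\Omega}.\tag{2.3}$$

### 2.2. The estimator

The energy form is
$$\langle g,\tilde g\rangle_{\mathcal E}=\sum_{\tau\in\triangle}\int_\tau\big(g_{x_1x_1}\tilde g_{x_1x_1}+2g_{x_1x_2}\tilde g_{x_1x_2}+g_{x_2x_2}\tilde g_{x_2x_2}\big)\,d\mathbf x.$$
For a nonrandom $\lambda=\lambda_n\ge0$, the estimator $\widehat m_\lambda$ minimizes
$$\sum_{i=1}^n\{Y_i-s(\mathbf X_i)\}^2+\lambda\langle s,s\rangle_{\mathcal E}$$
over $s\in\mathcal S$. Under our conditions the minimizer is unique with probability tending to one. It is then linear in the responses, so
$$\widehat m_\lambda-m=(s_{\lambda,m}-m)+s_{\lambda,\epsilon},\tag{2.4}$$
where $s_{\lambda,m}$ and $s_{\lambda,\epsilon}$ are the fits to the values $m(\mathbf X_i)$ and $\sigma(\mathbf X_i)\epsilon_i$. We call the two terms the bias and the noise.

## 3. Theoretical Results

### 3.1. Convergence rate

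We use five conditions, the last only for the supremum norm of the noise.

(C1) $m\in W^{\ell+1,\infty}(\Omega)$ for an integer $1\le\ell\le d$.

(C2) $E\epsilon=0$, $E\epsilon^2=1$, and $0<c_\sigma\le\sigma\le C_\sigma<\infty$ on $\Omega$.

(C3) $\mathbf X$ has a density on $\Omega$ that is bounded away from zero and infinity.

(C4) $N\asymp n^\gamma$ for some $0\le\gamma<1$.

(C5) $\max_{i\le n}|\epsilon_i|=O_P(T_n)$, where $T_n=(nh^2\log n)^{1/2}$.

**Remark 1.** Conditions (C1), (C2), and (C4) correspond to (A1), (A2), and (A4) of Lai and Wang (2013). We drop continuity of $\sigma$ and make explicit the range $\ell\le d$ in which (2.3) holds. Their Theorem 1 does not list (A4), but each of the three propositions from which it is assembled does.

Condition (C3) is tacit in their paper, whose Remark 4 treats the design norm as a Lebesgue norm. It is explicit in Li et al. (2021). What they list as (A3) is that $F_1>0$ in
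$$F_1\|s\|_{\infty,\tau}\le\Big\{\sum_{\mathbf X_i\in\tau}s(\mathbf X_i)^2\Big\}^{1/2}\le F_2\|s\|_{\infty,\tau},\qquad s\in\mathcal S,\ \tau\in\triangle.$$
By Lemma 1, this follows from (C3) and (C4) with probability tending to one. Section S3 shows that $F_1>0$ cannot take the place of (C3).

Put
$$R_n=\frac{\lambda}{nh^3}|m|_{2,\infty,\Omega}+\Big(1+\frac{\lambda}{nh^5}\Big)h^{\ell+1}|m|_{\ell+1,\infty,\Omega}.$$

**Proposition 1.** *If* (C1), (C3), *and* (C4) *hold, then $\|s_{\lambda,m}-m\|_{\infty,\Omega}\lesssim R_n$ with probability tending to one.*

**Proposition 2.** *If* (C2)–(C4) *hold, then $\|s_{\lambda,\epsilon}\|_{L^2(\Omega)}=O_P\{1/(\sqrt n\,h)\}$.*

**Proposition 3.** *If* (C2)–(C5) *hold, then $\|s_{\lambda,\epsilon}\|_{\infty,\Omega}=O_P\{(\log n)^{1/2}/(\sqrt n\,h)\}$.*

Inserting these bounds in (2.4) gives the main result.

**Theorem 1.** *Let $d\ge3r+2$, let $\triangle$ be $\beta$-quasi-uniform, and assume* (C1)–(C4). *For every sequence $\lambda\ge0$,*
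$$\|\widehat m_\lambda-m\|_{L^2(\Omega)}=O_P\Big(R_n+\frac1{\sqrt n\,h}\Big).\tag{3.1}$$
*If* (C5) *also holds, then*
$$\|\widehat m_\lambda-m\|_{\infty,\Omega}=O_P\Big(R_n+\frac{(\log n)^{1/2}}{\sqrt n\,h}\Big).\tag{3.2}$$

The bounds of Lai and Wang have an extra factor $F_2/F_1\ge1$ in the second term of $R_n$, and an extra summand $\lambda/(nh^3)$ in (3.2). They therefore follow from (3.1) and (3.2). Their statement does not include (C5), but it is false without it.

**Theorem 2.** *Assume* (C2)–(C4), *and let $m=0$ and $0\le\lambda\le h^4$. If* (3.2) *holds, with or without the extra summand $\lambda/(nh^3)$, then* (C5) *holds.*

**Remark 2.** Under (C1)–(C4), Theorem 1 thus covers exactly the noise laws for which the original supremum norm bound is true for all $m$ and $\lambda$. Condition (C5) holds if $E|\epsilon|^{p}<\infty$ for $p=2/(1-\gamma)$, since then $nP(|\epsilon|>T_n)=O\{(\log n)^{-p/2}\}$. It fails for standardized Student noise with $\nu$ degrees of freedom when $2<\nu<2/(1-\gamma)$, because the maximum then has order $n^{1/\nu}$. A sufficient moment condition of essentially this order appears, for unpenalized series, in Lemma 2.3 of Chen and Christensen (2015).

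### 3.2. Asymptotic normality

The same estimates give the variance bounds and the uniform normal approximation of Lai and Wang. Write $V(\mathbf x)=\operatorname{Var}\{\widehat m_\lambda(\mathbf x)\mid\mathbb X\}$, and let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Assume* (C1)–(C4). *With probability tending to one, for all $\mathbf x\in\Omega$,*
$$\frac{1}{nh^2\{1+\lambda/(nh^4)\}^2}\lesssim V(\mathbf x)\lesssim\frac1{nh^2}.\tag{3.3}$$
*If also $\gamma>1/(\ell+2)$ and $\lambda=o(n^{1/2}/N)$, then*
$$\sup_{\mathbf x\in\Omega,\ z\in\mathbb R}\Big|P\Big\{\frac{\widehat m_\lambda(\mathbf x)-m(\mathbf x)}{V(\mathbf x)^{1/2}}\le z\,\Big|\,\mathbb X\Big\}-\Phi(z)\Big|=o_P(1).$$

## 4. Discussion

The penalty needs no separate theory because it preserves the sparsity of the normal equations and can only increase their eigenvalues. In two dimensions, the Neumann series loses just one factor of the condition number, which is at most of order $1+\lambda/(nh^4)$. The rate $R_n$ already allows for this loss.

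For light penalties the argument gives slightly more. If $\lambda\lesssim nh^4$, applying Lemma 2 to both terms in (S.4) replaces $R_n$ by
$$\frac{\lambda}{nh^2}|m|_{2,\infty,\Omega}+h^{\ell+1}|m|_{\ell+1,\infty,\Omega}.$$
We do not claim that $R_n$ is sharp for heavy penalties; see Huang and Su (2021) for $L^2$ rates in that regime.

## Supplement: Proofs

### S1. The normal equations

Set
$$M=nh^2,\qquad t=\frac{\lambda}{nh^4},\qquad \mathbf B=(B_1,\dots,B_J)^\top,\qquad g_{\mathbf c}=\mathbf c^\top\mathbf B.$$
We write $|\cdot|_p$ for the $\ell^p$ norm of a vector and $\mathbf e_j$ for the $j$th coordinate vector.

By comparing areas, a disk of radius $\rho h$, $\rho\ge1$, meets $O(\rho^2)$ triangles. Hence each $B_j$ is nonzero on $O(1)$ triangles, and $O(1)$ of the $B_j$ are nonzero on each triangle. Together with (2.2), this gives
$$J\lesssim h^{-2},\qquad|\mathbf B(\mathbf x)|_2\lesssim1,\qquad\|g_{\mathbf c}\|_{\infty,\Omega}\lesssim|\mathbf c|_\infty,\qquad\sum_{\tau\in\triangle}\|g_{\mathbf c}\|_{\infty,\tau}^2\asymp|\mathbf c|_2^2.\tag{S.1}$$

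**Lemma 1.** *Under* (C3) *and* (C4), *there are events $\mathcal D_n$, determined by $\mathbb X$ and with $P(\mathcal D_n)\to1$, on which*
$$\sum_{\mathbf X_i\in\tau}p(\mathbf X_i)^2\asymp M\|p\|_{\infty,\tau}^2\qquad\text{for all }p\in\mathbf P_d,\ \tau\in\triangle.$$

*Proof.* Cut each $\tau$ into $L^2$ congruent cells similar to $\tau$. By (2.1), the oscillation of $p$ on a cell is at most $C\|p\|_{\infty,\tau}/L$. Fix an integer $L\ge2C$. Then $|p|\ge\|p\|_{\infty,\tau}/2$ throughout a cell in which $|p|$ attains its maximum over $\tau$. It therefore suffices that every cell contain $\asymp M$ design points.

Each count is binomial with mean $\asymp M\asymp n^{1-\gamma}$. By Chernoff's bound, all counts lie within a factor of two of their means, except on an event of probability at most $2L^2Ne^{-cM}\to0$. ∎

From now on we condition on a design in $\mathcal D_n$. Define
$$\mathbf G=\sum_{i=1}^n\mathbf B(\mathbf X_i)\mathbf B(\mathbf X_i)^\top,\qquad\mathbf H=\big(\langle B_j,B_k\rangle_{\mathcal E}\big)_{j,k},\qquad\mathbf A=\mathbf G+\lambda\mathbf H.$$
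Lemma 1 and (S.1) give $\mathbf c^\top\mathbf G\mathbf c\asymp M|\mathbf c|_2^2$, while (2.1) and (S.1) give $0\le\mathbf c^\top\mathbf H\mathbf c\lesssim h^{-2}|\mathbf c|_2^2$. Since $\lambda h^{-2}=Mt$, in the order of symmetric matrices
$$a\mathbf I\le\mathbf G\le\mathbf A\le b\mathbf I,\qquad\text{with }a\asymp M,\quad b\asymp M(1+t).\tag{S.2}$$
In particular, the fit to values $y_1,\dots,y_n$ is unique, with coefficient vector
$$\mathbf A^{-1}\sum_{i=1}^n\mathbf B(\mathbf X_i)y_i.\tag{S.3}$$

**Lemma 2.** *On $\mathcal D_n$, $|\mathbf A^{-1}\mathbf u|_\infty\lesssim(1+t)M^{-1}|\mathbf u|_\infty$ for all $\mathbf u\in\mathbb R^J$ and all $\lambda\ge0$.*

*Proof.* By (S.2), $\mathbf Q=\mathbf I-\mathbf A/b$ has spectral norm at most $q=1-a/b$. An entry $Q_{jj'}$ vanishes unless $\tau_j$ and $\tau_{j'}$ are within distance $Ch$. So the nonzero entries of $\mathbf Q^k\mathbf e_j$ belong to triangles within distance $O(kh)$ of $\tau_j$, and there are $O\{(k+1)^2\}$ of them. By the Cauchy–Schwarz inequality, $|\mathbf Q^k\mathbf e_j|_1\lesssim(k+1)q^k$. Since $\mathbf A^{-1}=b^{-1}\sum_{k\ge0}\mathbf Q^k$,
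$$|\mathbf A^{-1}\mathbf e_j|_1\lesssim\frac1b\sum_{k\ge0}(k+1)q^k=\frac b{a^2}\asymp\frac{1+t}M.$$
By symmetry, this bounds every absolute row sum of $\mathbf A^{-1}$. ∎

### S2. Bias and noise

**Proof of Proposition 1.** Let $\delta=h^{\ell+1}|m|_{\ell+1,\infty,\Omega}$ and take $s$ from (2.3). If $p$ is a linear Taylor polynomial of $m$ at a point of $\tau$, then (2.1) gives
$$|s|_{2,\infty,\tau}=|s-p|_{2,\infty,\tau}\lesssim h^{-2}\big(\|s-m\|_{\infty,\tau}+\|m-p\|_{\infty,\tau}\big)\lesssim\mu,$$
where $\mu=h^{-2}\delta+|m|_{2,\infty,\Omega}$. By (S.3), the coefficient vector of $s_{\lambda,m}-s$ is
$$\mathbf A^{-1}\mathbf u-\lambda\mathbf A^{-1}\mathbf v,\qquad u_j=\sum_{i=1}^nB_j(\mathbf X_i)(m-s)(\mathbf X_i),\quad v_j=\langle B_j,s\rangle_{\mathcal E}.\tag{S.4}$$

The support of $B_j$ contains $O(M)$ design points, so $|\mathbf u|_\infty\lesssim M\delta$. It has area $O(h^2)$, and the second derivatives of $B_j$ are $O(h^{-2})$. Hence $|\mathbf v|_\infty\lesssim\mu$ and $|\mathbf v|_2\lesssim\mu/h$. Use Lemma 2 for the first term of (S.4), and $|\mathbf A^{-1}\mathbf v|_\infty\le|\mathbf v|_2/a$ for the second. By (S.1) and (2.3),
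$$\|s_{\lambda,m}-m\|_{\infty,\Omega}\lesssim(1+t)\delta+\frac{\lambda\mu}{Mh}=\Big(1+\frac\lambda{nh^4}+\frac\lambda{nh^5}\Big)\delta+\frac\lambda{nh^3}|m|_{2,\infty,\Omega}.$$
This is $\lesssim R_n$ because $h\lesssim1$. ∎

**Proof of Proposition 2.** Let $\widehat{\mathbf c}$ be the coefficient vector of $s_{\lambda,\epsilon}$, and let $|\mathbf z|_2\lesssim1$. By (S.3), $\mathbf z^\top\widehat{\mathbf c}=\sum_iw_i\epsilon_i$ with $w_i=\sigma(\mathbf X_i)\mathbf z^\top\mathbf A^{-1}\mathbf B(\mathbf X_i)$. By (S.1) and (S.2),
$$\max_i|w_i|\lesssim\frac1M,\qquad\sum_iw_i^2\le C_\sigma^2\,\mathbf z^\top\mathbf A^{-1}\mathbf G\mathbf A^{-1}\mathbf z\le C_\sigma^2\,\mathbf z^\top\mathbf A^{-1}\mathbf z\lesssim\frac1M.\tag{S.5}$$
Taking $\mathbf z=\mathbf B(\mathbf x)$ gives $E\{s_{\lambda,\epsilon}(\mathbf x)^2\mid\mathbb X\}\lesssim1/M$ for every $\mathbf x$. Integrating against $P_{\mathbf X}$ gives $E(\|s_{\lambda,\epsilon}\|_{L^2(\Omega)}^2\mid\mathbb X)\lesssim1/M$, and the claim follows. ∎

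**Proof of Proposition 3.** By (S.5) with $\mathbf z=\mathbf e_j$, we can write
$$\widehat c_j=\frac CM\sum_i\omega_{ji}\epsilon_i,\qquad|\omega_{ji}|\le1,\qquad\sum_i\omega_{ji}^2\le M.$$
By (S.1), it suffices to show that $\max_j|\sum_i\omega_{ji}\epsilon_i|=O_P(T_n)$. If $\gamma=0$, then $J$ is bounded and Chebyshev's inequality does this. Let $\gamma>0$ and fix $\alpha\in(0,1/2)$. Constants may now depend on $\alpha$ and on the law of $\epsilon$.

By (C5), there is a constant multiple $T$ of $T_n$ such that $P(\max_i|\epsilon_i|>T)\le\alpha$ for all large $n$. Independence then gives $P(|\epsilon|>T)\le1/n$. Since $\gamma>0$, there is a $p>2$ with $T\le n^{1/p}$ for all large $n$. Thus $P(|\epsilon|>y)=O(y^{-p})$, and
$$\kappa=E\{\epsilon^2(1+|\epsilon|)^\eta\}<\infty\qquad\text{for }\eta=(p-2)/2.$$

Put $\xi_i=\epsilon_iI(|\epsilon_i|\le T)$, $Z_j=\sum_i\omega_{ji}\xi_i$, and $\theta=\eta\log(1+T)/T$. Since $E\epsilon=0$ and $E\epsilon^2=1$, we have $|E\xi_i|\le P(|\epsilon|>T)^{1/2}\le n^{-1/2}$. Concavity of the logarithm gives $\theta|\xi_i|\le\eta\log(1+|\xi_i|)$, so $E(\xi_i^2e^{\theta|\xi_i|})\le\kappa$. Using $e^y\le1+y+y^2e^{|y|}$ and $\sum_i|\omega_{ji}|\le(nM)^{1/2}$, we obtain
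$$E(e^{\pm\theta Z_j}\mid\mathbb X)\le\prod_i\big(1+\theta|\omega_{ji}|n^{-1/2}+\kappa\theta^2\omega_{ji}^2\big)\le\exp\big(\theta M^{1/2}+\kappa\theta^2M\big).$$
Summing over $j$ and both signs, and applying Jensen's inequality, gives
$$E\big(\max_j|Z_j|\,\big|\,\mathbb X\big)\le\frac{\log(2J)}\theta+M^{1/2}+\kappa\theta M\lesssim T_n.$$
The last step holds because (C4) gives $\log(1+T)\asymp\log n$, and hence $\theta\asymp(\log n/M)^{1/2}$. With probability at least $1-\alpha$ we have $\xi_i=\epsilon_i$ for all $i$, and $\alpha$ is arbitrary. ∎

This completes the proof of Theorem 1.

### S3. The tail and design conditions

The constant function $1$ has bounded coefficients by (2.2), and $\mathbf B(\mathbf x)$ has $O(1)$ nonzero entries. Hence
$$|\mathbf B(\mathbf x)|_2\ge|\mathbf B(\mathbf x)|_\infty\gtrsim1,\qquad\mathbf x\in\Omega.\tag{S.6}$$

**Proof of Theorem 2.** We use the reflection argument behind Lévy's inequality. Here $t\le1$, and the hypothesis says that $\|s_{\lambda,\epsilon}\|_{\infty,\Omega}=O_P(T_n/M)$.

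Let $(\epsilon_i')$ be an independent copy of the noise and put $\zeta_i=\epsilon_i-\epsilon_i'$. Let $k$ be the first index maximizing $|\zeta_i|$, and obtain $\tilde\zeta$ from $\zeta$ by reversing the sign of $\zeta_k$. The $\zeta_i$ are independent and symmetric, so $(\mathbb X,\tilde\zeta)$ has the same law as $(\mathbb X,\zeta)$. Both $s_{\lambda,\zeta}$ and $s_{\lambda,\tilde\zeta}$ therefore have supremum norm $O_P(T_n/M)$. On $\mathcal D_n$, (S.2), (S.3), and (S.6) give
$$|(s_{\lambda,\zeta}-s_{\lambda,\tilde\zeta})(\mathbf X_k)|=2\sigma(\mathbf X_k)|\zeta_k|\,\mathbf B(\mathbf X_k)^\top\mathbf A^{-1}\mathbf B(\mathbf X_k)\gtrsim|\zeta_k|/M.$$
Thus $\max_i|\zeta_i|=O_P(T_n)$. If $k'$ is the first index maximizing $|\epsilon_i|$, then $\epsilon'_{k'}$ has the law of $\epsilon$. Hence $|\epsilon_{k'}|\le\max_i|\zeta_i|+|\epsilon'_{k'}|=O_P(T_n)$. ∎

**Example.** To see that $F_1>0$ cannot replace (C3), take the density $2x_1$ on $[0,1]^2$, with $m=0$, $\sigma=1$, $\lambda=0$, Gaussian noise, and $0<\gamma<2/3$. Each triangle has expected count $\gtrsim nh^3$, a positive power of $n$. With probability tending to one, every triangle contains $\dim\mathbf P_d$ points in general position, so $F_1>0$.

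By (S.6), some $j$ has $|B_j(\mathbf 0)|\gtrsim1$. This $B_j$ is supported within distance $O(h)$ of the origin, so $EG_{jj}\lesssim nh^3$. By the Cauchy–Schwarz inequality,
$$V(\mathbf 0)=\mathbf B(\mathbf 0)^\top\mathbf G^{-1}\mathbf B(\mathbf 0)\ge B_j(\mathbf 0)^2/G_{jj}.$$
The conditionally Gaussian error at the origin thus has order at least $(nh^3)^{-1/2}$, which contradicts (3.2).

### S4. Variance and asymptotic normality

**Proof of Theorem 3.** Fix $\mathbf x$, and put $\mathbf y=\mathbf A^{-1}\mathbf B(\mathbf x)$ and $K=g_{\mathbf y}$. Then $\widehat m_\lambda(\mathbf x)=\sum_iK(\mathbf X_i)Y_i$, and
$$V(\mathbf x)\asymp\sum_iK(\mathbf X_i)^2=\mathbf y^\top\mathbf G\mathbf y\asymp M|\mathbf y|_2^2.\tag{S.7}$$
By (S.1), (S.2), and (S.6), $1/b\lesssim|\mathbf y|_2\lesssim1/a$. This proves (3.3).

Next, $\max_i|K(\mathbf X_i)|\lesssim|\mathbf y|_2\lesssim M^{-1/2}V(\mathbf x)^{1/2}$. Since $M\to\infty$ and the $\epsilon_i$ are i.i.d. with finite variance, Lindeberg's condition holds along every sequence of points $\mathbf x$ and designs in $\mathcal D_n$. The conditional distribution function of $s_{\lambda,\epsilon}(\mathbf x)/V(\mathbf x)^{1/2}$ therefore converges to $\Phi$, uniformly in its argument, the point, and the design.

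It remains to show that the bias is uniformly $o\{V(\mathbf x)^{1/2}\}$. Constants may now depend on $m$, so that $\delta\lesssim h^{\ell+1}$ and $\mu\lesssim1$. By assumption, $\lambda=o(\sqrt n\,h^2)$.

If $\gamma\le1/2$, then $t\to0$. Proposition 1 and (3.3) bound the standardized bias by a multiple of
$$\sqrt n\,h^{\ell+2}+\frac{\lambda}{\sqrt n\,h^2},$$
which tends to zero because $\gamma>1/(\ell+2)$.

If $\gamma>1/2$, we use $\sum_iK(\mathbf X_i)=1$, which holds because the estimator reproduces constants. By (S.4) and (S.7),
$$|s_{\lambda,m}(\mathbf x)-m(\mathbf x)|\lesssim\delta\sum_i|K(\mathbf X_i)|+\lambda|\mathbf y|_2|\mathbf v|_2\lesssim\Big(\sqrt n\,h^2+\frac\lambda{\sqrt n\,h^2}\Big)V(\mathbf x)^{1/2},$$
and the factor in parentheses tends to zero. ∎
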